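# The Size of Violator Dags for $L_0$ Isotonic Regression

Claude

*Autonomous unpublished manuscript*

**Abstract:** The standard exact algorithm for $L_0$ (Hamming distance) isotonic regression runs a flow algorithm on a violator dag. We ask how small that dag can be made when arbitrary Steiner vertices are allowed. For dags with $n$ vertices and $m$ edges, $n\le m\le n^{2-\epsilon}$, the worst case is $\Theta(n\sqrt{m/\log n})$ edges. We also determine it, within a constant factor, for denser dags and for any number of labels. For $n$ subsets of a $d$-element set ordered by containment, $n\ge 2^{0.46d}$, we determine it within polylogarithmic factors. On the Boolean cube it is $n^{\lg\sqrt5}\approx n^{1.161}$. The lower bounds are unconditional and allow paths of any length. For polynomially bounded integer weights, the constructions give randomized exact algorithms taking $n^{\lg\sqrt5+o(1)}$ time on the cube, and $(n\sqrt m)^{1+o(1)}$ time on a given dag whose vertices can be compared in constant time.

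## 1 Introduction

Suppose a clinic records which of $d$ risk factors each patient has, together with a severity grade. Additional risk factors should not lower the grade. The records contain mistakes, and one would like to restore consistency by changing as few grades as possible.

In general, let $V$ be a set of $n$ elements with a partial order $\prec$, a real-valued label function $f$, and nonnegative weights. A function $g$ is *isotonic* if $u\prec v$ implies $g(u)\le g(v)$. An *$L_0$ isotonic regression* of $f$ is an isotonic $g$ minimizing the total weight of the elements where $g\ne f$.

The pair $(u,v)$ is *violating* if $u\prec v$ and $f(u)>f(v)$. A *violator dag* is a dag whose vertices include $V$, and in which, for distinct $u,v\in V$, there is a path from $u$ to $v$ iff $(u,v)$ is violating. Its other vertices are *Steiner vertices*, and its *size* is its number of edges.

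Stout [15] describes $L_0$ regression as two independent steps: build a violator dag, then run a flow algorithm on it. The second step now takes time almost linear in the size of the dag [3]. For $L_p$ with $1\le p<\infty$, violator dags can be avoided altogether [3], so $L_0$ is the case where their size matters.

For points in a fixed number of dimensions, Steiner vertices give violator dags of nearly linear size [15]. For a general dag with $m$ edges, and for orderings such as set containment, [15] lists the violating pairs, and notes that there may be $\Theta(n^2)$ of them however small $m$ is. Without Steiner vertices this cannot be avoided. Join $n/2$ sources labeled 2, through one vertex labeled 0, to $n/2$ sinks labeled 1. Then every source-sink pair needs its own edge.

This raises the question studied here: **how large must a violator dag be if Steiner vertices may be used freely?** One might expect that a sparse dag always has a sparse violator dag, or else that some labeling forces nearly $n^2$ edges. Neither is true. For $m=\Theta(n)$ the answer is $\Theta(n^{3/2}/\sqrt{\log n})$. The Boolean cube, with $n=2^d$, has only $d2^{d-1}$ edges and has $3^d$ comparable pairs, and there the answer is $5^{d/2}$ up to powers of $d$.

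The closest earlier work concerns rectifier networks, which represent a relation by paths (see Jukna and Sergeev [9]), and Steiner transitive-closure spanners [2]. Networks of depth 2 are biclique covers. For containment on the cube, [9] shows that covers need weight $5^{d/2}/d^{O(1)}$. Chistikov, Iván, Lubiw and Shallit [4] construct covers of weight $(9/4)^d d^{O(1)}$, and report numerical evidence that $5^{d/2}$ is correct. Covers in which each set belongs to about $1.155^d$ bicliques are due to Nederlof and Węgrzycki [13], and Alman and Li [1] show that this is optimal for covers. See Ye [16] for recent work on depth-2 circuits. Lower bounds for covers do not by themselves apply to violator dags, whose depth is unrestricted.

Section 2 collects the tools. Section 3 treats arbitrary dags and Section 4 treats set containment. Section 5 compares the results with earlier bounds and says what remains open.

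## 2 Background

We write $\lg$ for $\log_2$.

**From a violator dag to a regression.** A set $C\subseteq V$ can keep its labels in an isotonic function iff it contains no violating pair. Given such a $C$, take
$$g(v)=\max\{f(u):u\in C,\ u\preceq v\},\tag{1}$$
with $g(v)=\min f$ if this set is empty. The best $C$ is a maximum-weight antichain of a violator dag in which Steiner vertices have weight 0. It is found by a minimum flow computation [5, 14, 15]. Suppose the weights are integers bounded by a polynomial in $n$ and the violator dag has size $\widehat m$. Then the algorithm of [3] finds $C$ in $(n+\widehat m)^{1+o(1)}$ time with high probability.

**Checking a construction.** The violating pairs form a strict partial order. A graph is therefore a violator dag provided that:

- its Steiner vertices induce an acyclic graph, and
- the pairs of $V$ joined by a path with only Steiner vertices in its interior are exactly the violating pairs.

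**Biclique covers.** A *cover* of a bipartite graph is a collection of complete bipartite subgraphs whose union is the graph. Its *weight* is the sum of their numbers of vertices. Replacing each biclique by one Steiner vertex represents the graph using that many edges.

Feder and Motwani [6] show that a bipartite graph with $b$ vertices on each side and at most $e$ edges, $b\le e\le b^2$, has a cover of weight
$$O\!\left(e\,\lg(2b^2/e)/\lg b\right).\tag{2}$$
In particular, $O(b^2/\lg b)$ is always possible, which is due to Lupanov [10].

**Disjoint label ranges.** Both lower bounds use the fact that different ranges of labels cannot share any part of a violator dag. This is a form of the direct-sum arguments used for Kronecker products in [7, 9].

**Lemma 1.** *For $0\le i<r$, let $S_i,T_i\subseteq V$ have $f=2i+1$ on $S_i$ and $f=2i$ on $T_i$. In a violator dag, let $\widehat G_i$ be the union of all paths from $S_i$ to $T_i$. Then the $\widehat G_i$ are vertex-disjoint, and $u\in S_i$ reaches $v\in T_i$ in $\widehat G_i$ iff $u\prec v$.*

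*Proof.* The second claim follows from the definition. A vertex common to $\widehat G_i$ and $\widehat G_j$, $i<j$, would give a path from $S_i$ to $T_j$. This is impossible because $2i+1<2j$. $\Box$

## 3 Arbitrary Dags

**Theorem 2.** *Let $n$ be sufficiently large, $n\le m\le n^2/2$, $2\le\ell\le n$, and $\mu=m\lg(n^2/m)$. Over all dags with $n$ vertices and at most $m$ edges, and all functions with at most $\ell$ values, the worst-case size of a smallest violator dag is*
$$\Theta\!\left(\frac{\min\{\ell\mu,\ n\sqrt\mu\,\}}{\lg n}\right).$$
*The implied constants are absolute.*

Note that $n\lg n\le\mu\le n^2$. If $m\le n^{2-\epsilon}$ for a fixed $\epsilon>0$, the bound is $\Theta(\min\{\ell m,\ n\sqrt{m/\lg n}\})$.

### 3.1 Construction

View the edges of the given dag $G$ as a bipartite graph from tails to heads, and apply (2). This gives a dag $G'$ with the same reachability on $V$ and with $O(\mu/\lg n)$ vertices and edges.

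Sort $V$ by decreasing label, breaking ties by reverse topological order. Then $(u,v)$ is violating iff $u\prec v$ and $u$ comes before $v$. Cut the sorted list into consecutive blocks $B_1,\dots,B_r$.

For pairs in different blocks, take $r-1$ copies of $G'$, consisting entirely of Steiner vertices. Write $v^i$ for the $i$th copy of $v\in V$, and add the edges

- $u\to u^i$ for $u\in B_i$, $i<r$;
- $v^i\to v^{i+1}$ for $v\in V$, $i<r-1$;
- $v^i\to v$ for $v\in B_{i+1}$.

A path through the copies leads from $u\in B_i$ to $v\in B_j$ iff $i<j$ and $u\prec v$. This part has $O(r\mu/\lg n)$ edges.

If the blocks are the label classes, no violating pair lies within a block, and the size is $O(\ell\mu/\lg n)$. This is essentially the familiar construction with one layer per label [8].

Alternatively, use blocks of size $b=\lceil\sqrt\mu\,\rceil$, the last possibly smaller, so that $r=O(n/b)$. Represent the violating pairs within each block by a cover of weight $O(b^2/\lg b)$. Since $b\ge\sqrt n$, the total size is
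$$O\!\left(\frac nb\cdot\frac{\mu+b^2}{\lg n}\right)=O\!\left(\frac{n\sqrt\mu}{\lg n}\right).$$

### 3.2 Lower Bound

We build one sparse dag representing a hard matrix, and then use labels to force any violator dag to contain many separate copies of that matrix.

Let
$$k=\left\lceil\tfrac12\lg(n^2/m)\right\rceil,\qquad a=\left\lfloor\tfrac1{16}\sqrt{m/k}\right\rfloor,\qquad b=ak.$$
Then $b=\Theta(\sqrt\mu)$. Since $k\le n^2/m$ and $2^k\le 2n/\sqrt m$, we have
$$b\le n/16,\qquad a2^k\le n/8,\qquad ab\le m/256.$$

Say that a digraph with $b$ designated inputs and $b$ designated outputs *represents* the 0-1 matrix recording which inputs reach which outputs. Digraphs with at most $e\le b^2$ edges represent only $2^{O(e\lg b)}$ matrices, since we may assume they have at most $2b+2e$ vertices. Hence some $b\times b$ matrix $M$ can only be represented using $\Omega(b^2/\lg b)$ edges.

Represent $M$ by Lupanov's method, as follows.

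- Divide the rows into $a$ groups of $k$. Make a vertex for every nonempty subset of a group. The singletons are the row vertices.
- Split each larger subset into two nonempty parts, and give it an incoming edge from each part.
- Make a vertex for each column. For each group, give it an incoming edge from the set of rows in that group having a 1 in the column, if that set is nonempty.

This uses at most $n/8+n/16$ vertices and $n/4+m/256$ edges.

Let $r=\min\{\lfloor\ell/2\rfloor,\lfloor n/(4b)\rfloor\}\ge1$. For each $0\le i<r$, add a set $S_i$ of $b$ sources, one pointing to each row vertex. Also add a set $T_i$ of $b$ sinks, one pointed to by each column vertex. This adds at most $n/2$ vertices and $n/2$ edges. After padding with isolated vertices, the dag has $n$ vertices and at most $m$ edges.

Label $S_i$ with $2i+1$, label $T_i$ with $2i$, and label everything else 0. At most $\ell$ labels are used. By Lemma 1, every violator dag contains $r$ disjoint representations of $M$. Its size is therefore
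$$\Omega(rb^2/\lg b)=\Omega\!\left(\min\{\ell\mu,n\sqrt\mu\}/\lg n\right).$$
This completes the proof of Theorem 2. $\Box$

### 3.3 Regression Time

The covers save only a logarithmic factor. Omit them, use blocks of size $\lceil\sqrt m\,\rceil$, and join each violating pair within a block by an edge. Apart from sorting, the construction then takes $O(n\sqrt m)$ time and $O(n\sqrt m)$ tests of $\prec$. The values (1) can be propagated through $G$ in $O(m)$ time.

**Corollary 3.** *Suppose a dag with $n$ vertices and $m\ge n$ edges is given, $u\prec v$ can be tested in constant time, and the weights are polynomially bounded integers. Then an $L_0$ isotonic regression can be found in $(n\sqrt m)^{1+o(1)}$ time with high probability.* $\Box$

This applies when the vertices are objects that can be compared directly and a sparse dag for their order is also known. It also applies when many functions are fitted on one dag whose transitive closure has been stored.

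## 4 Sets Ordered by Containment

Let $V$ be a family of $n=2^{\nu d}$ subsets of $\{1,\dots,d\}$, given as bit vectors. Let $H$ be the binary entropy function, and put
$$\delta(t)=2t+\tfrac12H(2t)-H(t),\qquad 0\le t\le\tfrac12 .$$
Let $t_\nu$ be the point of $[1/3,2/5]$ at which $H$ is closest to $\nu$, and define
$$F(\nu)=\delta(t_\nu)+\min\{\nu,H(t_\nu)\}.$$
Explicitly,
$$F(\nu)=\begin{cases}\nu+\lg(2/\sqrt3)&\nu\le H(1/3)\approx0.918,\\ 2t+\frac12H(2t),\ \text{ where } H(t)=\nu,\ t\le\frac12\quad&H(1/3)\le\nu\le H(2/5),\\ \lg\sqrt5&\nu\ge H(2/5)\approx0.971.\end{cases}$$

**Theorem 4.** *Let $d$ be sufficiently large and $n=2^{\nu d}$, with $0.46\le\nu\le1$.*

*a) For every family of $n$ subsets and every $f$, a violator dag can be constructed with size and expected time at most $2^{F(\nu)d}d^{O(1)}$.*

*b) There are a family of $n$ subsets and a function $f$ for which every violator dag has size at least $2^{F(\nu)d}/d^{O(1)}$.*

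Part a) is proved in Sections 4.1 and 4.2, and part b) in Section 4.3.

### 4.1 An Entropy Inequality

We have
$$\delta'(t)=\lg\frac{2(1-2t)}{1-t},\qquad \delta'(t)+H'(t)=\lg\frac{2(1-2t)}{t}.$$
Both are decreasing, and they vanish at $1/3$ and $2/5$ respectively. Thus $\delta+\tau H$ is concave for $0\le\tau\le1$. Define
$$\kappa(\tau)=\max_{0\le t\le1/2}\bigl(\delta(t)+\tau H(t)\bigr).$$
There is a $\tau\in[0,1]$ for which this maximum is attained at $t_\nu$, with $\tau=0$ if $t_\nu=1/3$ and $\tau=1$ if $t_\nu=2/5$. In each of the three cases above, this $\tau$ satisfies
$$(1-\tau)\nu+\kappa(\tau)=F(\nu).\tag{3}$$

Let $\varphi(x,y)=(x+y)\lg(x+y)-x\lg x-y\lg y$. This function is concave, homogeneous of degree 1, and nondecreasing in each argument. For integers with $x+y\le d$, the quantities $\binom{x+y}{x}$ and $2^{\varphi(x,y)}$ agree within a factor $d^{O(1)}$.

A pair $u\subseteq v$ will be routed through an intermediate set. The next lemma chooses the size of that set. Here $x$, $z$ and $y$ are the fractions of elements in $u$, in $v\setminus u$, and outside $v$.

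**Lemma 5.** *Let $x,y,z\ge0$ with $x+y+z=1$, and let $0\le\tau\le1$. There are $z_1,z_2\ge0$ with $z_1+z_2=z$ such that*
$$\varphi(x,z)-\varphi(x,z_1)+\tau H(y)\le\kappa(\tau),\qquad \varphi(y,z)-\varphi(y,z_2)+\tau H(x)\le\kappa(\tau).$$

*Proof.* If $z=0$ or $z=1$, compare with $t=1/2$ or $t=0$ in the definition of $\kappa$. Otherwise put $a=(x+y)/2$ and $\rho=2a/z$, and write $x=a+s$, $y=a-s$.

We try a split that is linear in $s$:
$$z_1=z/2+ks,\qquad z_2=z/2-ks.$$
It is feasible for all $|s|\le a$ provided that $|k|\rho\le1$. The two left sides are then $g_\tau(s)$ and $g_\tau(-s)$, where
$$g_\tau(s)=\varphi(a+s,z)-\varphi(a+s,z/2+ks)+\tau H(a-s),\qquad g_\tau(0)=\delta(a)+\tau H(a).$$
We choose $k$ so that $g_\tau'(0)=0$ and then show that $g_\tau$ is concave. Derivatives are written using natural logarithms, which only rescales them.

Put $c=z/2-ka$, so that $z_1=c+kx$. Feasibility gives $0\le c\le z$. For $|s|<a$,
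$$\frac{\mathrm d^2}{\mathrm ds^2}\varphi(x,z_1)=-\frac{c^2}{xz_1(x+z_1)}.$$

*Case $\tau=0$.* The condition $g_0'(0)=0$ gives
$$k=\frac{\ln(1+1/(\rho+1))}{\ln(1+\rho)}>0.$$
This is feasible, since $\rho\ln(1+1/(\rho+1))\le\rho/(\rho+1)\le\ln(1+\rho)$. Because $z_1\ge c$,
$$g_0''=-\frac z{x(x+z)}+\frac{c^2}{xz_1(x+z_1)}\le\frac1x\left(\frac c{x+c}-\frac z{x+z}\right)\le0.$$
So both left sides are at most $\delta(a)$.

*Case $\tau=1$, $\rho\ge1$.* The condition $g_1'(0)=0$ gives
$$k=-\frac{\ln(1+1/\rho)}{\ln(1+\rho)}<0.$$
Feasibility is equivalent to $(\rho-1)\ln(1+1/\rho)\le\ln\rho$. This holds because the left side is at most $(\rho-1)/\rho$.

Since $|k|\le1$, we have $x+z_1\ge c$. Also, $z_1$ is an affine function of $x$ that equals $c$ at $x=0$ and is nonnegative at $x=2a$. Hence $z_1\ge cy/(2a)$. Therefore
$$g_1''=-\frac1x-\frac1y+\frac{c^2}{xz_1(x+z_1)}\le-\frac1x-\frac1y+\frac{2a}{xy}=0.$$
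So both left sides are at most $\delta(a)+H(a)$.

*Case $\tau=1$, $\rho<1$.* Here $z>x+y$, so we can instead choose $z_1\ge y$ and $z_2\ge x$. Now
$$\varphi(x,z)+H(y)=\varphi(y,z)+H(x)=\varphi(x,y)+H(z),$$
and both $\varphi(x,z_1)$ and $\varphi(y,z_2)$ are at least $\varphi(x,y)$. So both left sides are at most $H(z)\le1$.

*General $\tau$.* Take $1-\tau$ times the split for $\tau=0$, plus $\tau$ times the split for $\tau=1$. The left sides are convex in the split. If $\rho\ge1$, they are therefore at most $\delta(a)+\tau H(a)\le\kappa(\tau)$. If $\rho<1$, they are at most
$$(1-\tau)\delta(1/3)+\tau\le\delta(1/3)+\tau H(1/3)\le\kappa(\tau),$$
using $\delta(a)\le\delta(1/3)$ and $\delta(1/3)+H(1/3)>1$. $\Box$

### 4.2 Construction

The next lemma uses a covering argument like those in [4, 13], with the sizes supplied by Lemma 5.

**Lemma 6.** *For $0\le\tau\le1$, in expected time $4^dd^{O(1)}$ one can assign to every $u\subseteq\{1,\dots,d\}$ a list $\mathrm{Up}(u)$ of supersets and a list $\mathrm{Down}(u)$ of subsets such that:*

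- *$\mathrm{Up}(u)$ and $\mathrm{Down}(v)$ have a common member whenever $u\subseteq v$;*
- *both lists of $u$ have length at most $2^{\kappa(\tau)d}\binom d{|u|}^{-\tau}d^{O(1)}$.*

*Proof.* Fix integers $x,y,z\ge0$ with sum $d$, and consider the pairs $u\subseteq v$ with $|u|=x$ and $|v|=x+z$. Apply Lemma 5 to $(x,y,z)/d$, multiply the split by $d$, and round it to integers $z_1+z_2=z$.

Each pair has $K=\binom z{z_1}$ sets of size $x+z_1$ between its two members. Among all sets of that size, $KR_1$ contain $u$ and $KR_2$ are contained in $v$, where
$$R_1=\binom{y+z}{y}\Big/\binom{y+z_2}{y},\qquad R_2=\binom{x+z}{x}\Big/\binom{x+z_1}{x}.$$
Rounding changes these ratios by polynomial factors. So by Lemma 5, both $R_1\binom dx^\tau$ and $R_2\binom dy^\tau$ are at most $2^{\kappa(\tau)d}d^{O(1)}$.

Select each set of size $x+z_1$ independently with probability $\min\{1,3d/K\}$. Put each selected set in $\mathrm{Up}(u)$ for all its subsets $u$ of size $x$, and in $\mathrm{Down}(v)$ for all its supersets $v$ of size $x+z$.

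A given pair is missed with probability at most $e^{-3d}$. Since $R_1,R_2\ge1$, Chernoff's bound shows that a given list receives more than $18dR_1$ (respectively $18dR_2$) sets with probability at most $2^{-18d}$. There are at most $3^d$ pairs and $2^{d+1}$ lists, so with probability above $1/2$ none of these failures occurs. This can be checked by examining the $4^d$ triples $u\subseteq h\subseteq v$, and the selection is repeated until it succeeds.

Finally, take the union of the lists over the $O(d^2)$ choices of $(x,y,z)$. $\Box$

With $\tau=1$, the lists have total length $5^{d/2}d^{O(1)}$. They form a cover of the containment relation having the weight suggested by the experiments in [4].

When $n$ is small we cannot afford $4^d$ time, so we use a product of smaller constructions, as in [13]. Choose $\tau$ as in (3). Divide the ground set into five parts of nearly equal sizes $d_1,\dots,d_5$, and apply Lemma 6 to each part. This takes expected time $4^{d/5}d^{O(1)}\le nd^{O(1)}$.

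For $u\in V$ with parts $u_1,\dots,u_5$, redefine $\mathrm{Up}(u)$ and $\mathrm{Down}(u)$ to be the Cartesian products of the lists of its parts. It remains true that $\mathrm{Up}(u)$ meets $\mathrm{Down}(v)$ iff $u\subseteq v$.

Put $q(u)=\prod_j\binom{d_j}{|u_j|}^{-1}$. Then $\sum_{u\in V}q(u)\le(d+1)^5$. By concavity of $q\mapsto q^\tau$ and (3), the total length of the lists is at most
$$2^{\kappa(\tau)d}d^{O(1)}\sum_{u\in V}q(u)^\tau\ \le\ 2^{\kappa(\tau)d}\,n^{1-\tau}d^{O(1)}\ =\ 2^{F(\nu)d}d^{O(1)}.$$

The lists do not depend on $f$. To incorporate the labels, do the following for each set $h$ that appears in a list.

- Make a Steiner vertex $(h,\lambda)$ for each label $\lambda$ of a set $v$ with $h\in\mathrm{Down}(v)$. Link these vertices into a path in decreasing order of $\lambda$.
- Add the edge $(h,f(v))\to v$ for each such $v$.
- For each $u$ with $h\in\mathrm{Up}(u)$, add an edge from $u$ to the vertex $(h,\lambda)$ with the largest $\lambda<f(u)$, if there is one.

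There is a path from $u$ to $v$ through these Steiner vertices iff $h\in\mathrm{Up}(u)\cap\mathrm{Down}(v)$ and $f(u)>f(v)$. So the result is a violator dag. Its size is linear in the total length of the lists, and it can be built by sorting. This proves Theorem 4 a). $\Box$

The values (1) can be computed in two passes over the lists, first from $C$ to the sets $h$ and then from those sets to $V$. This gives the following.

**Corollary 7.** *Given $n=2^{\nu d}$ subsets of a $d$-element set, $\nu\ge0.46$, with polynomially bounded integer weights, an $L_0$ isotonic regression can be found in $n^{F(\nu)/\nu+o(1)}$ time with high probability. On the Boolean cube this is $n^{\lg\sqrt5+o(1)}$, for any number of labels.* $\Box$

### 4.3 Lower Bound

The cube has a sparse representation because containment has many large bicliques. Random labels break up all of them at once, and Lemma 1 then allows us to count each range of labels separately.

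Let $x=\lfloor t_\nu d\rfloor$. Let $S$ be the sets of size $x$, and $T$ the sets of size $d-x$. Put
$$N=|S|=|T|=\binom dx,\qquad E=\frac{d!}{x!\,x!\,(d-2x)!},\qquad r=\binom{\lfloor d/2\rfloor}{x}.$$
Here $E$ is the number of pairs $u\subset v$ in $S\times T$. Up to factors $d^{O(1)}$,
$$N=2^{H(t_\nu)d},\qquad r=2^{H(2t_\nu)d/2},\qquad \frac E{rN}=2^{\delta(t_\nu)d}.\tag{4}$$

For any set $h$, either $h$ or its complement has at most $\lfloor d/2\rfloor$ elements. In the first case let $A_h$ be the members of $S$ contained in $h$. Otherwise let $A_h$ be the members of $T$ containing $h$. In both cases $|A_h|\le r$.

Give each set an independent uniform label from $\{0,\dots,2r-1\}$. Let $S_i$ be the members of $S$ labeled $2i+1$, and let $T_i$ be the members of $T$ labeled $2i$. Call $S_i\cup T_i$ *class $i$*. Call the labeling *good* if:

1. every $A_h$ has fewer than $d$ members in each class;
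2. every class has at most $2N/r$ members.

For fixed $h$ and $i$, the first condition fails with probability at most $\binom rd r^{-d}\le1/d!$. There are at most $4^d$ choices of $(h,i)$. A class has expected size $N/r=2^{\Omega(d)}$, so by Chernoff's bound the second condition fails with doubly exponentially small probability. Thus the labeling fails to be good with probability $o(2^{-d})$.

Let $P_i$ be the number of pairs $u\subset v$ in $S_i\times T_i$. The expectation of $\sum_iP_i$ is $E/(4r)$. Labelings that are not good contribute only $o(E/2^d)=o(E/r)$ to it. Hence some good labeling has
$$\sum_iP_i\ge E/(5r).$$

Fix such a labeling, and keep the
$$r'=\min\{r,\lfloor nr/(2N)\rfloor\}$$
classes with the largest $P_i$. We have $r'\ge1$. Indeed, if $\nu\le H(1/3)$, then $N/r\le2^{H(1/3)d/2}d^{O(1)}$ and $H(1/3)/2<0.46$. Otherwise $N\le n$ and $r$ is large.

The retained classes contain at most $n$ sets. Add arbitrary further sets to obtain a family $V$ of exactly $n$. By (4), the sum of the retained $P_i$ is at least
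$$\frac{r'}r\cdot\frac E{5r}=\Omega\!\left(\min\{n,N\}\,\frac E{rN}\right)\ge2^{F(\nu)d}/d^{O(1)}.\tag{5}$$

Take any violator dag for $V$ and any retained class $i$. We show that $\widehat G_i$ has at least $P_i/d^2$ edges, using Nechiporuk's argument for relations without large bicliques [12] (see also [9, 11]).

For a vertex $w$ of $\widehat G_i$, let $\mathrm{In}(w)$ be the members of $S_i$ that reach it, and let $\mathrm{Out}(w)$ be the members of $T_i$ that it reaches. Paths of length zero are allowed. If $h$ is the union of the sets in $\mathrm{In}(w)$, then every member of $\mathrm{Out}(w)$ contains $h$. So one of $\mathrm{In}(w)$ and $\mathrm{Out}(w)$ lies in $A_h$, and condition 1 gives
$$\min\{|\mathrm{In}(w)|,|\mathrm{Out}(w)|\}<d.\tag{6}$$

For each of the $P_i$ pairs $(u,v)$, choose a path from $u$ to $v$. Charge the pair to the first edge $w\to w'$ on that path with $|\mathrm{Out}(w')|<d$. Such an edge exists because $\mathrm{Out}(v)=\{v\}$.

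If $w=u$, then $\mathrm{In}(w)=\{u\}$. Otherwise $|\mathrm{Out}(w)|\ge d$, and (6) gives $|\mathrm{In}(w)|<d$. Every pair charged to this edge lies in $\mathrm{In}(w)\times\mathrm{Out}(w')$, so the edge is charged fewer than $d^2$ times.

The $\widehat G_i$ are disjoint by Lemma 1. Summing over the retained classes and using (5) proves Theorem 4 b). $\Box$

## 5 Final Remarks

The table compares the worst-case sizes found here with earlier upper bounds. An entry marked * was not published for violator dags. It is what one obtains by applying the cited cover, either to the violating pairs or through the paths of Section 4.2. We know of no earlier polynomially superlinear lower bound for violator dags of sparse dags or of the cube.

| ordering | earlier upper bounds | worst-case size, here |
|---|---|---|
| dag, $n\le m\le n^{2-\epsilon}$ | $O(n^2)$ [15]; $O(n^2/\log n)$* [10] | $\Theta(n\sqrt{m/\log n})$ |
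| same, with $\ell$ labels | $O(\ell m)$, as in [8] | $\Theta(\min\{\ell m,\ n\sqrt{m/\log n}\})$ |
| $n$ subsets, $2^{0.46d}\le n\le2^{0.918d}$ | $O(n^2)$ [15]; $\tilde O(n\,1.155^d)$* [1, 13] | $\tilde\Theta(n(2/\sqrt3)^d)$ |
| Boolean cube | $O(n^{1.585})$, all pairs; $O(n^{1.170})$* [4] | $\tilde\Theta(n^{\lg\sqrt5})$, $\lg\sqrt5\approx1.161$ |

The lower bounds apply to violator dags, not to every algorithm for $L_0$ regression. They show that no choice of Steiner vertices and no faster flow algorithm can make the approach of [15] nearly linear on all sparse dags, or even on the cube. Up to $n^{o(1)}$ factors, the worst-case times in Corollaries 3 and 7 are the best possible for a method that writes down a violator dag.

Two questions remain open. First, Corollary 3 needs fast comparisons. If only the dag is given, we do not know how to find the violating pairs within the blocks substantially faster than by computing the transitive closure. Second, for $n<2^{0.46d}$ the construction of Section 4.2 still has size $n(2/\sqrt3)^dd^{O(1)}$, but we have not determined the worst case. When $d$ is a large multiple of $\lg n$, that size exceeds $n^2$, so a different construction is needed.

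## References

1. J. Alman and B. Li, Kronecker powers, orthogonal vectors, and the asymptotic spectrum, arXiv:2509.14489.
2. P. Berman, A. Bhattacharyya, E. Grigorescu, S. Raskhodnikova, D. Woodruff and G. Yaroslavtsev, Steiner transitive-closure spanners of $d$-dimensional posets, arXiv:1011.6100.
3. L. Chen, R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg and S. Sachdeva, Maximum flow and minimum-cost flow in almost-linear time, *FOCS* 2022.
4. D. Chistikov, S. Iván, A. Lubiw and J. Shallit, Fractional coverings, greedy coverings, and rectifier networks, arXiv:1509.07588.
5. A. Feelders, M. Velikova and H. Daniels, Two polynomial algorithms for relabeling non-monotone data, technical report, Utrecht University, 2006.
6. T. Feder and R. Motwani, Clique partitions, graph compression and speeding-up algorithms, *J. Comput. System Sci.* 51 (1995).
7. M. Find, M. Göös, M. Järvisalo, P. Kaski, M. Koivisto and J. Korhonen, Separating OR, SUM, and XOR circuits, *J. Comput. System Sci.* 82 (2016).
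8. H. Ishikawa, Exact optimization for Markov random fields with convex priors, *IEEE Trans. Pattern Anal. Mach. Intell.* 25 (2003).
9. S. Jukna and I. Sergeev, Complexity of linear Boolean operators, *Found. Trends Theor. Comput. Sci.* 9 (2013).
10. O. B. Lupanov, On rectifier and switching-and-rectifier schemes, *Dokl. Akad. Nauk SSSR* 111 (1956).
11. K. Mehlhorn, Some remarks on Boolean sums, *Acta Informatica* 12 (1979).
12. E. I. Nechiporuk, On the topological principles of self-correction, *Problemy Kibernetiki* 21 (1969).
13. J. Nederlof and K. Węgrzycki, Improving Schroeppel and Shamir's algorithm for subset sum via orthogonal vectors, *STOC* 2021.
14. M. Rademaker, B. De Baets and H. De Meyer, Optimal monotone relabelling of partially non-monotone ordinal data, *Optim. Methods Softw.* 27 (2012).
15. Q. F. Stout, $L_p$ isotonic regression algorithms using an $L_0$ approach, arXiv:2107.00251.
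16. L. Ye, New perspectives on depth-2 linear circuits, arXiv:2612.05835.
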